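\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Decoupled Control of Nonlinear Stochastic Systems to Arbitrary Order with the Optimal Number of Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the control of a smooth nonlinear system that is driven by Gaussian noise of small size $\epsilon$ and is accessed through a simulator. The decoupled design of Wang et al., an open loop plan with linear feedback, loses $O(\epsilon^2)$ against the optimal policy. Later work reduced the loss to $O(\epsilon^4)$, which is the limit for both linear feedback and deterministic replanning.

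We show that the $D$ scalar coordinates of the noise can also be decoupled from one another. For every $m$, a signed sum of small problems, each keeping at most $m$ coordinates, gives loss $O(\epsilon^{4m+4})$ with $O(D^m)$ rollouts per step. In particular, $4D+3$ rollouts give loss $O(\epsilon^8)$. The nominal optimum is assumed unique and nondegenerate. The constants are polynomial in the horizon and in a regularity bound, with no other dependence on dimension. We also prove a matching lower bound. For a budget of $Q$ rollouts between constant multiples of $D^m$ and $D^{m+1}$, and small $\epsilon$, the best worst case loss of any controller has order exactly $\epsilon^{4m+4}/Q$.
\end{abstract}

\section{Introduction}\label{sec1}
Dynamic programming characterizes the optimal feedback law of a nonlinear stochastic system, but its cost grows exponentially with the state dimension. When the noise is small, one can instead plan as if it were absent and then regulate around the plan. Wang, Parunandi, Yu, Kalathil and Chakravorty \cite{d2c} based their decoupled data based control (D2C) method on this idea. Their main result \cite[Proposition 2]{d2c} says that the optimal open loop sequence with a linear feedback is within $O(\epsilon^2)$ of the optimal expected cost. It also says that the cost variance is within $O(\epsilon^4)$ of the smallest among smooth policies with the same nominal sequence.

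The exponent of the loss has since been raised from two to four. We ask how many simulator calls each further order costs, and we answer up to constant factors. Each multiplication of the budget by the number of noise coordinates gains a factor $\epsilon^4$, and no method gains a higher power.

{\bf Related works:} Small noise expansions in stochastic control go back to Fleming \cite{fleming}. Third order near optimality of a linear law was obtained in \cite{tpfc}. Fourth order results for replanning and for a suitably chosen linear gain appear in \cite{mohamed,search}. Messerer et al.\ \cite{messerer} prove the fourth order bound for nominal model predictive control in discrete time, assuming bounded noise and unique nondegenerate minimizers throughout the Bellman recursion. These are the closest results to ours. Learning the nominal trajectory itself is analyzed in \cite{pfrommer}.

The existence of higher order expansions is classical \cite{fleming,judd,krener}, and we do not claim it. Our subject is their cost. A Taylor feedback aimed at loss $\epsilon^{4m+4}$ has degree $2m+1$, so it has on the order of $n_x^{2m+1}$ coefficients per control coordinate and needs derivatives of order $2m+2$. A scenario tree with a quadrature rule at every stage is exponential in the horizon. In economics, expansions about a deterministic path \cite{ajevskis} and pruned trees of future shocks \cite{sep} are used to correct certainty equivalence, in a spirit similar to ours. General sampling methods for multistage problems and nested expectations \cite{zhang,beck,syed,sen} do not exploit the smallness of the noise.

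We borrow several tools. The gain is that of differential dynamic programming \cite{ddp}. The signed sum is the anchored decomposition used in high dimensional integration \cite{rabitz,xu,kuo}. Our comparison with arbitrary policies uses a gradient penalty, as in information relaxation \cite{brown}. Our lower bound combines the squared polynomial argument for cubature rules \cite{stroud} with the Gaussian conditioning used for matrix-vector queries \cite{braverman}.

{\bf Our Contributions:} We apply the anchored decomposition to the control action, viewed as a function of the individual noise amplitudes. Let $D$ be the number of these amplitudes. 1) For every $m$ we give a deterministic policy with loss $O(\epsilon^{4m+4})$ relative to the global stochastic optimum. It uses $O(D^m)$ rollouts per step, regardless of $\epsilon$, and only first derivatives online. It retains the variance guarantee of \cite{d2c}. 2) For smoother data, $O(N)$ further rollouts divide the leading term of the loss by $N$. 3) Every controller with $Q\le\frac12\binom{D}{m+1}$ rollouts per step, however adaptive or randomized, loses $\Omega(\epsilon^{4m+4}/Q)$ on some system of the form considered in \cite{d2c}.

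Section \ref{sec2} gives the model, and Section \ref{sec3} proves the decoupling principle. Section \ref{sec4} states the algorithm and counts its rollouts. Section \ref{sec5} proves the lower bound. The lemmas are proved in the Appendix.

\section{PROBLEM FORMULATION}\label{sec2}
Let $T\ge2$, $0<\epsilon\le1$, and let $x_1$ be fixed. The system is
\begin{align}\label{sys}
x_{t+1}=f_t(x_t,u_t)+\xi_t,\qquad \xi_t=\epsilon w_t,
\end{align}
with $x_t\in\R^{n_x}$ and $u_t\in\R^{n_u}$. The $w_t$ are independent centered Gaussian vectors with known, possibly singular, covariances $W_t$. We scale $\epsilon$ so that $\tr W_t\le1$. A policy $\pi$ may use the whole observed past and private randomization. Set
\begin{align*}
J^\pi=\sum_{t=1}^{T-1}c_t(x_t,u_t)+c_T(x_T),\qquad \tilde J^\pi=\E J^\pi,
\end{align*}
and $\tilde J^o=\inf_\pi\tilde J^\pi$. The \emph{loss} of $\pi$ is $\tilde J^\pi-\tilde J^o$. The model of \cite{d2c}, with dynamics $f(x_t)+B_t(u_t+\epsilon w_t)$ and cost $l(x)+\frac12u'Ru$, is a special case.

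Stack the disturbances as $\xi=(\xi_1,\dots,\xi_{T-1})$. Diagonalizing each $W_t$ gives
\begin{align}\label{coords}
\xi=\sum_{i=1}^D\sigma_i\zeta_ie_i,\qquad \sigma_i>0,\quad |\sigma|^2\le T\epsilon^2 .
\end{align}
Here the $\zeta_i$ are independent standard normals, and the $e_i$ are orthonormal, each lying in one time block. We call the indices $i$ the \emph{noise coordinates}, and assume $D\ge1$. In the model of \cite{d2c}, $D\le n_u(T-1)$. Vector norms are Euclidean, and derivatives carry the multilinear operator norm.

Fix an integer $k\ge0$.

\begin{assumption}\label{A}
The functions $f_t,c_t,c_T$ are $C^{2k+3}$ and grow at most polynomially. Also $c_T\ge0$, and $c_t(x,u)\ge\alpha|u|^2$ for some $\alpha>0$. The noiseless open loop cost has a unique minimizer $\bar u$, at which its Hessian is positive definite.
\end{assumption}

Write $\bar x_t$ for the nominal states and $\bar J$ for the nominal cost. Assumption \ref{A} concerns only the deterministic problem. It takes the place of the smoothness of the stochastic optimal policy used in \cite{d2c}. Its last sentence holds after almost every linear perturbation $a'u$ of the open loop cost. Indeed, the minimum value is concave in $a$, so it is differentiable almost everywhere, which gives uniqueness. Sard's theorem applied to the gradient gives nondegeneracy.

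The controller is given the nominal trajectory and the first two derivatives of $f_t,c_t,c_T$ along it. All other information about these functions comes from rollouts. A \emph{rollout} is a simulator run with controls and disturbances chosen by the controller. It returns the trajectory, with the values and first derivatives of $f_t,c_t,c_T$ along it. Section \ref{sec4} also treats simulators without derivatives.

\section{A DECOUPLING PRINCIPLE OF ARBITRARY ORDER}\label{sec3}
We first construct an accurate reference policy whose definition involves nested Gaussian integrals. We then approximate its actions by problems with few noise coordinates.

\subsection{Expansion about the Nominal Trajectory}
Evaluate all derivatives in the next display on the nominal trajectory. Let $A_t=\partial_xf_t$, $B_t=\partial_uf_t$ and $H_t=c_t+\lambda_{t+1}'f_t$. Starting from $\lambda_T=\nabla c_T$ and $P_T=\nabla^2c_T$, define
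\begin{align}
\lambda_t&=\nabla_xH_t,\qquad S_t=\nabla^2_{uu}H_t+B_t'P_{t+1}B_t,\nonumber\\
K_t&=-S_t^{-1}(\nabla^2_{ux}H_t+B_t'P_{t+1}A_t),\label{ric}\\
P_t&=\nabla^2_{xx}H_t+A_t'P_{t+1}A_t-K_t'S_tK_t.\nonumber
\end{align}
Every policy can be written as
\begin{align}\label{param}
u_t=\bar u_t+K_t(x_t-\bar x_t)+v_t,
\end{align}
where the \emph{correction} $v_t$ depends on $\xi_{<t}$ and the private randomness. Let $F(z)$, $z=(v,\xi)$, be the total cost produced by \eqref{sys} and \eqref{param}.

\begin{lemma}\label{L1}
Each $S_t$ is positive definite. We have $\nabla_vF(0)=0$ and $\nabla_{\xi_t}F(0)=\lambda_{t+1}$. For suitable matrices $M_{tj}$, the linear part of $\nabla_{v_t}F$ at $0$ is
\begin{align*}
L_t(z)=S_tv_t+\sum_{j\ge t}M_{tj}\xi_j .
\end{align*}
Moreover, there is $\Lambda\ge2$ such that
\begin{align}
&0\le F(z)\le\Lambda e^{\Lambda|z|}\quad\text{for all }z,\label{H1}\\
&\|\nabla^jF(z)\|\le\Lambda\quad(|z|\le1,\ 1\le j\le2k+3),\label{H2}\\
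&F(z)\ge\bar J+\frac{\min(1,|v|)^2}{2\Lambda}-\Lambda|\xi|\quad\text{for all }z.\label{H3}
\end{align}
\end{lemma}

From now on $C$ denotes a positive constant, changing from line to line, that is at most $(T\Lambda)^{a}$ for some $a$ depending only on $k$. It has no other dependence on $n_x$, $n_u$ or $D$, and none on $\epsilon$.

Taking $\xi=0$ in \eqref{H3} gives $S_t\succeq\Lambda^{-1}I$. Fix a smooth cutoff $\chi(z)=\chi_0(|z|^2)\in[0,1]$, equal to $1$ for $|z|\le\frac12$ and to $0$ for $|z|\ge1$. Define $g=(g_1,\dots,g_{T-1})$ by
\begin{align}\label{g}
g_t(z)=-\chi(z)S_t^{-1}\big(\nabla_{v_t}F(z)-L_t(z)\big).
\end{align}
By \eqref{H2}, and since $g(0)=0$ and $\nabla g(0)=0$, we have for all $z$
\begin{align}
&\|\nabla^jg(z)\|\le C\qquad(0\le j\le2k+2),\label{g1}\\
&\|\nabla^jg(z)\|\le C\min(1,|z|)^{2-j}\qquad(j=0,1).\label{g2}
\end{align}

Let $\E_j$ integrate over $\xi_{\ge j}$ with $\xi_{<j}$ held fixed. Apart from the cutoff, the stationarity condition $\E_j\nabla_{v_j}F=0$ reads $v_j=\E_jg_j(v,\xi)$. This suggests the following iteration. Given a time $t$ and a past $(v_{<t},\xi_{<t})$, freeze $v^l_{<t}=v_{<t}$ for all $l$, and set
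\begin{align}\label{iter}
v_j^0=0,\qquad v_j^{l+1}=\E_j\,g_j(v^l(\xi),\xi)\qquad(j\ge t).
\end{align}
Each $v_j^l$ is a function of $\xi_{<j}$. The \emph{output} of the iteration is the vector $v_t^{2k}$. The \emph{reference policy} $v^\star$ is the whole process $v^{2k}$ obtained from $t=1$.

Put $s_t=\min(1,\epsilon+|\xi_{<t}|)$ and $s=s_T$. Minkowski's inequality applied to $|\xi|^2=\sum_i\sigma_i^2\zeta_i^2$ gives $\E|\xi|^q\le C\epsilon^q$ for $1\le q\le4k+6$. Since $\epsilon\le s_t\le s\le s_t+|\xi_{\ge t}|$, for these $q$ we get
\begin{align}\label{mom}
\E_ts^q\le Cs_t^q,\qquad \E s^q\le C\epsilon^q .
\end{align}

\begin{lemma}\label{L2}
(a) For every $t$, $|v_t^\star|\le Cs_t^2$ and
\begin{align*}
|v_t^\star-\E_tg_t(v^\star,\xi)|\le Cs_t^{2k+2}.
\end{align*}
(b) If a past satisfies $\delta:=|v_{<t}-v^\star_{<t}|\le s_t$, then the output of \eqref{iter} from that past satisfies
\begin{align*}
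|v_t^{2k}-v_t^\star|\le C(s_t^{2k+2}+s_t\delta).
\end{align*}
\end{lemma}

The next result converts closeness to $v^\star$ into a bound against all policies, including those far from the nominal trajectory.

\begin{proposition}\label{P1}
Let the correction of $\pi$ satisfy $|v|\le C_0s^2$ almost surely. For $\epsilon\le1/C$,
\begin{align}
&\tilde J^\pi-\tilde J^o\le\Lambda\,\E|v-v^\star|^2+C\epsilon^{4k+4},\label{ver}\\
&\Big|\Var(J^\pi)-\epsilon^2\sum_t\lambda_{t+1}'W_t\lambda_{t+1}\Big|\le C\epsilon^4.\label{var}
\end{align}
Here $C$ may also depend polynomially on $C_0$.
\end{proposition}

\begin{proof}
Put $z^\star=(v^\star,\xi)$ and $\gamma_t=L_t(z^\star)-S_tg_t(z^\star)$. The disturbances in $L_t$ have zero mean under $\E_t$. Hence Lemma \ref{L2}(a) and \eqref{mom} give
\begin{align}\label{res}
\sum_t\E|\E_t\gamma_t|^2\le C\epsilon^{4k+4}.
\end{align}

Let $\rho=1/(4\Lambda^2)$, $\mu=1/(4\Lambda T)$ and $\cE=\{|\xi|\le r\}$, where $r$ is chosen below and $\epsilon\le r\le1$. On $\cE$, both $|z^\star|$ and $|(v,\xi)|$ are at most $Cr$, with $C$ independent of $r$. Require $Cr\le\rho$. Then on $\cE$ we have $\gamma=\nabla_vF(z^\star)$, $|\gamma|\le Cr$ and $|F(z^\star)-\bar J|\le Cr$.

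For any correction vector $y$, let $\hat y_t$ be the projection of $y_t$ onto the ball of radius $\rho$. We claim that on $\cE$,
\begin{align}\label{support}
F(y,\xi)\ge F(z^\star)+\gamma'(\hat y-v^\star)+\mu|\hat y-v^\star|^2 .
\end{align}
If $|y|\le\rho$, then $\hat y=y$, and the claim holds because $\nabla_{vv}^2F\succeq(\Lambda^{-1}-2\rho\Lambda)I=I/(2\Lambda)$ on $|z|\le2\rho$. If $|y|>\rho$, the left side is at least $\bar J+\rho^2/(2\Lambda)-\Lambda r$ by \eqref{H3}. Since $|\hat y|^2\le T\rho^2$, the right side is at most $\bar J+\rho^2/(4\Lambda)+Cr$. So the claim holds for some $r$ of the form $1/C$, which we now fix.

By \eqref{coords}, $\E\exp(|\xi|^2/(4T\epsilon^2))\le\sqrt2$. For any random variable with $|X|\le e^{C(1+|\xi|)}$, the Cauchy--Schwarz inequality therefore gives
\begin{align}\label{tail}
\E[|X|1_{\cE^c}]\le e^{C-r^2/(8T\epsilon^2)}\le\epsilon^{4k+6}
\end{align}
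once $\epsilon\le1/C$. By \eqref{H1}, this applies to the right side of \eqref{support}, and to $F(v,\xi)$ and its square.

Now let $y$ be the correction of an arbitrary policy. The bounded vector $\hat y_t-v_t^\star$ depends only on $\xi_{<t}$ and private randomness. Thus
\begin{align*}
\E\,\gamma_t'(\hat y_t-v_t^\star)&=\E\,(\E_t\gamma_t)'(\hat y_t-v_t^\star)\\
&\ge-\mu\E|\hat y_t-v_t^\star|^2-\frac{\E|\E_t\gamma_t|^2}{4\mu}.
\end{align*}
Use \eqref{support} on $\cE$ and $F\ge0$ off $\cE$. With \eqref{res} and \eqref{tail}, this yields
\begin{align}\label{low}
\tilde J^o\ge\E F(z^\star)-C\epsilon^{4k+4}.
\end{align}
In the other direction, on $\cE$ we have
\begin{align*}
F(v,\xi)\le F(z^\star)+\gamma'(v-v^\star)+\tfrac\Lambda2|v-v^\star|^2.
\end{align*}
Conditioning as before gives $\E\gamma'(v-v^\star)\le\frac\Lambda2\E|v-v^\star|^2+C\epsilon^{4k+4}$. Together with \eqref{tail} and \eqref{low}, this proves \eqref{ver}.

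Finally, write $J^\pi=\bar J+J_1+J_2+J_3$, where $J_1=\sum_t\lambda_{t+1}'\xi_t$ and $J_2=\frac12\xi'\nabla^2_{\xi\xi}F(0)\xi$. On $\cE$, Taylor's theorem and $|v|\le C_0s^2$ give $|J_3|\le Cs^3$. Hence $\E J_3^2\le C\epsilon^6$ by \eqref{mom} and \eqref{tail}. Also $\E J_1^2\le C\epsilon^2$ and $\E J_2^2\le C\epsilon^4$, while $\E J_1=\E J_1J_2=0$ by symmetry. Expanding the variance proves \eqref{var}.
\end{proof}

\begin{remark}[Variance of the cost]
Take any fixed $C^3$ feedback of polynomial growth with nominal sequence $\bar u$. Its cost is a $C^3$ function of $\xi$ with linear part $J_1$, since $\nabla_vF(0)=0$. It therefore satisfies \eqref{var} with its own constant. So \eqref{var} implies the variance guarantee of \cite{d2c} against each such feedback. It also shows that the leading variance does not depend on the gain.
\end{remark}

\subsection{Decoupling the Noise Coordinates}
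Let $\omega_1,\dots,\omega_D$ be independent with the $(k+1)$-point Gauss--Hermite law. This is a symmetric probability law whose moments agree with the standard normal through degree $2k+1$. For $k=1$ it is a fair sign.

Fix a time $t$ and a past. For $\tau\in\R^D$, let $U(\tau)$ be the output of \eqref{iter} when every $\E_j$ is taken under the law of $\sum_i\tau_i\omega_ie_i$. For subsets of $\{1,\dots,D\}$ define
\begin{align}\label{delta}
U_\cB=U(\sigma1_\cB),\qquad \Delta_\cA=\sum_{\cB\subseteq\cA}(-1)^{|\cA|-|\cB|}U_\cB ,
\end{align}
where $\sigma1_\cB$ keeps the amplitudes in $\cB$ and sets the others to zero. Thus $U_\cB$ is computed as if only the coordinates in $\cB$ were random.

\begin{lemma}\label{L3}
Uniformly in $t$ and in the past,
\begin{align}
&|\Delta_\cA|\le C\prod_{i\in\cA}\sigma_i^2\qquad(|\cA|\le k),\label{small}\\
&\Big|v_t^{2k}-\sum_{|\cA|\le k}\Delta_\cA\Big|\le C\epsilon^{2k+2},\label{trunc}
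\end{align}
where $v_t^{2k}$ is the output of \eqref{iter} under the Gaussian law.
\end{lemma}

Fix integers $0\le m\le k$ and $N\ge1$. The design has two parts.

\textit{Nominal Design.} Use $\bar u$ and the gains \eqref{ric} in \eqref{param}.

\textit{Correction Design.} We sum the terms with $|\cA|\le m$ and sample the larger ones. For $m<j\le k$, draw $j$ indices independently with probabilities $q_i=\sigma_i^2/|\sigma|^2$. If they are distinct and form the set $\cA$, put
\begin{align*}
Y_j=\frac{\Delta_\cA}{j!\prod_{i\in\cA}q_i}.
\end{align*}
Otherwise put $Y_j=0$. Let $\bar Y_j$ be the average of $N$ independent copies. At time $t$, using the actual past and fresh draws, apply
\begin{align}\label{policy}
v_t=\sum_{|\cA|\le m}\Delta_\cA+\sum_{j=m+1}^k\bar Y_j .
\end{align}

Our main result is the following.

\begin{proposition}\label{P2}
Let Assumption \ref{A} hold, and let $\pi^*$ be the policy \eqref{param}, \eqref{policy}. For $\epsilon\le1/C$ and all $N\ge1$,
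\begin{align}\label{main}
\tilde J^{\pi^*}-\tilde J^o\le C\Big(\frac{\epsilon^{4m+4}}{N}+\epsilon^{4k+4}\Big),
\end{align}
and \eqref{var} holds. The policy uses at most $C_k(D^m+N)$ rollouts per step, where $C_k$ depends only on $k$.

In particular, for $k=m$ and $N=1$ it is deterministic, uses $O(D^m)$ rollouts per step, and has loss $O(\epsilon^{4m+4})$.
\end{proposition}

\begin{proof}
A set $\cA$ of size $j$ is drawn with probability $j!\prod_{i\in\cA}q_i$. Given the past, $Y_j$ therefore has mean $\sum_{|\cA|=j}\Delta_\cA$. By \eqref{small}, $|Y_j|\le C|\sigma|^{2j}\le C\epsilon^{2j}$. So the sampling error $\eta_t=v_t-\sum_{|\cA|\le k}\Delta_\cA$ satisfies
\begin{align}\label{eta}
|\eta_t|\le C\epsilon^{2m+2},\qquad\E|\eta_t|^2\le C\epsilon^{4m+4}/N .
\end{align}
Also $|v_t|\le C$, because $\sum_{|\cA|=j}\prod_{i\in\cA}\sigma_i^2\le|\sigma|^{2j}$.

Let $d_t=|v_t-v_t^\star|$ and $\delta_t=|v_{<t}-v_{<t}^\star|\le\sum_{j<t}d_j$. Lemmas \ref{L2}(b) and \ref{L3} give a constant $C_1\ge1$, of the same type as $C$, such that $|\eta_t|\le C_1\epsilon^2$ and
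\begin{align}\label{rec}
d_t\le C_1(s_t^{2k+2}+s_t\delta_t)+|\eta_t|\quad\text{if }\delta_t\le s_t .
\end{align}

Consider a path with $s\le1/(4C_1T)$. If $d_j\le3C_1s_j^2$ for all $j<t$, then $\delta_t\le3C_1Ts_t^2\le s_t$, and \eqref{rec} gives $d_t\le3C_1s_t^2$. By induction, \eqref{rec} applies at every time. Sum it over $t$. The terms $C_1s_t\delta_t$ contribute at most $\frac14\sum_td_t$, so
\begin{align}\label{path}
|v-v^\star|\le C\Big(s^{2k+2}+\sum_t|\eta_t|\Big).
\end{align}
On paths with $s>1/(4C_1T)$, \eqref{path} holds with a larger $C$, since $|v|$ and $|v^\star|$ are at most $C$.

Now \eqref{eta}, \eqref{path} and Lemma \ref{L2}(a) give $|v|\le Cs^2$. With \eqref{mom} they also give
\begin{align*}
\E|v-v^\star|^2\le C(\epsilon^{4k+4}+\epsilon^{4m+4}/N).
\end{align*}
Proposition \ref{P1} yields \eqref{main} and \eqref{var}. The rollouts are counted in Section \ref{sec_count}.
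\end{proof}

\begin{remark}[The limit of linear feedback]
For $k=0$ the correction is zero, and we recover the known fourth order bound. No affine law does better in general, even if it depends on $\epsilon$. Take the scalar system $x_2=\epsilon w_1$, $x_3=x_2^2+u_2$, with $w_1$ standard normal and cost $\frac12(u_1^2+u_2^2+x_3^2)$. The loss is at least $\E(u_2+x_2^2/2)^2$. This is at least $\epsilon^4/2$ whenever $u_2$ is affine in $x_2$.
\end{remark}

\section{Higher Order Decoupled Control Algorithm}\label{sec4}
The small problems in \eqref{policy} do not interact and can be solved in parallel. We describe their cost and then collect the steps.

\subsection{Solving the Small Problems}\label{sec_count}
With amplitudes $\sigma1_\cB$, the future disturbance takes at most $(k+1)^{|\cB|}$ values, which we call scenarios. Suppose $v^l$ is known on each scenario. One rollout per scenario gives $\nabla_vF$ by the adjoint recursion, and hence gives $g$. Then $v_j^{l+1}$ is the weighted average of $g_j$ over the scenarios that agree before time $j$. Thus $U_\cB$ costs at most $2k(k+1)^{|\cB|}$ rollouts.

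The first sum in \eqref{policy} involves at most $(m+1)D^m$ sets $\cB$, and the second at most $2^{k+1}N$. All have $|\cB|\le k$. One more rollout recovers the latest disturbance from the observed state. This proves the count in Proposition \ref{P2}.

For $k=m=1$ the correction is
\begin{align*}
v_t=U_\emptyset+\sum_{i=1}^D\big(U_{\{i\}}-U_\emptyset\big).
\end{align*}
Here $U_\emptyset$ has one scenario, $U_{\{i\}}$ has at most the two scenarios $\pm\sigma_ie_i$, and each takes two iterations. So for $C^5$ data, at most $4D+3$ rollouts per step give loss $O(\epsilon^8)$.

\subsection{Simulators without Derivatives}
If the simulator returns only states and costs, forward differences approximate $\nabla_vF$ using $n_u(T-1)+1$ runs. By \eqref{g1}, an error $\theta$ in each evaluation of $g$ changes each $U_\cB$ by at most $C\theta$. In exact arithmetic, the step can be chosen so that the total change in \eqref{policy} is at most $\epsilon^{2k+2}$. This change is absorbed in \eqref{rec}, so \eqref{main} and \eqref{var} still hold.

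\subsection{Summary of the Algorithm}
Algorithm \ref{alg} lists the steps.

\begin{algorithm}
\caption{Higher Order Decoupled Control}\label{alg}
{\bf 1)} From the nominal data, compute $K_t,S_t,M_{tj}$.\\
{\bf 2)} Diagonalize the noise as in \eqref{coords}.\\
\For{$t=1,\dots,T-1$}{
{\bf 3)} Observe $x_t$. If $t>1$, recover $\xi_{t-1}$.\\
{\bf 4)} Draw $N$ index tuples of each size $m+1,\dots,k$.\\
{\bf 5)} Compute each required $U_\cB$ by $2k$ steps of \eqref{iter}.\\
{\bf 6)} Form $v_t$ by \eqref{policy} and apply \eqref{param}.
}
\end{algorithm}

\section{Optimality of the Number of Rollouts}\label{sec5}
Fix $k$, $T$, $D$ and $\Lambda\ge2$. Consider all systems, of any state and control dimension, that have at most $D$ noise coordinates and satisfy Assumption \ref{A} and \eqref{H1}--\eqref{H3}. Let $\mathcal L(\epsilon,Q)$ be the infimum of the worst case loss on this class, over controllers that use at most $Q$ rollouts per step. Controllers may be adaptive and randomized, and their computation is unrestricted.

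\subsection{A Lower Bound for Every Controller}
\begin{proposition}\label{P3}
Let $m\ge0$, $1\le Q\le\frac12\binom D{m+1}$ and $\epsilon\le\frac15$. Then
\begin{align*}
\mathcal L(\epsilon,Q)\ge c\,\epsilon^{4m+4}/Q,
\end{align*}
where $c>0$ depends only on $k$, $m$ and $T$.
\end{proposition}

\begin{proof}
We build systems whose optimal first action is a vector of matrix traces, while a rollout reveals only one product with each matrix and its transpose.

\textit{The systems.} Put $p=m+1$. Let $d$ be the least integer with $n:=\binom dp\ge2Q$. Then $p+1\le d\le D$, and $n=\frac d{d-p}\binom{d-1}p\le2(p+1)Q$. For $y\in\R^d$, let $\phi(y)\in\R^n$ list the products of $p$ distinct coordinates. Let $G_1,\dots,G_d$ be independent $n\times n$ matrices with independent standard normal entries.

The state is $x=(a,y)\in\R^d\times\R^d$. Set $x_1=0$, $x_2=u_1+\xi_1$, and $x_{t+1}=x_t+\xi_t$ for $t\ge2$. Take $W_1=\operatorname{diag}(0,I/d)$ and $W_t=0$ for $t\ge2$. The stage cost is $\frac12|u|^2$, and
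\begin{align*}
c_T(a,y)=1+\kappa\chi(a)\chi(y)\sum_{j=1}^da_j\,\phi(y)'G_j\phi(y).
\end{align*}
This has the form used in \cite{d2c}, with $B_1=I$ and $B_t=0$ afterwards.

\textit{Membership in the class.} The last sum equals $\Gamma(a,y,\dots,y)$ for a $(2p+1)$-linear form $\Gamma$ on $\R^d$. Its coefficients are the entries of the $G_j$, placed at pairs of increasing index tuples, and zeros. At any unit vectors, $\Gamma$ is centered Gaussian with variance at most one. The unit sphere has a $1/(4p+2)$-net of size at most $(8p+5)^d$, and $\|\Gamma\|$ is at most twice the maximum of $|\Gamma|$ over tuples from the net. A union bound gives $\|\Gamma\|\le C_p\sqrt d$ with probability at least $0.9$, where $C_p$ depends only on $p$. Call such $G=(G_j)$ good.

Choose $\kappa=c_0/\sqrt d$ with $c_0=c_0(k,m,T)>0$ small. Then, for good $G$, the function
\begin{align*}
\Psi(v,\xi)=c_T\Big(v_1+\sum_t\xi_t\Big)-1
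\end{align*}
and its derivatives through order $2k+3$ are bounded by $\frac14$ everywhere. The open loop cost is then strongly convex with minimizer $0$. The nominal data do not depend on $G$, the gains vanish, and $F=1+\frac12|v|^2+\Psi$. In particular $F\ge1+\frac38|v|^2-\frac14|\xi|$. So Assumption \ref{A} and \eqref{H1}--\eqref{H3} hold with $\Lambda=2$.

\textit{The optimal action.} Let $y\sim\mathcal N(0,\epsilon^2I/d)$. Symmetry under sign changes and permutations gives
\begin{align*}
\E[\chi(y)\phi(y)\phi(y)']=\beta I,\quad\beta=\E[\chi(y)y_1^2\cdots y_p^2].
\end{align*}
Under the law of $y$ reweighted by $y_1^2\cdots y_p^2$, the mean of $|y|^2$ is $\epsilon^2(d+2p)/d\le3\epsilon^2$. Markov's inequality gives
\begin{align}\label{beta}
\beta\ge(1-12\epsilon^2)(\epsilon^2/d)^p\ge\tfrac12(\epsilon^2/d)^p .
\end{align}

Controls after the first only add cost. Thus $\tilde J^o$ is the minimum of $\Phi(u)=\frac12|u|^2+\E c_T(u+\xi_1)$. Put $b_j=\kappa\beta\tr G_j$. Then
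\begin{align*}
\Phi(a,0)=1+\tfrac12|a|^2+\chi(a)\,a'b .
\end{align*}
For good $G$ we have $|b|\le\frac14$ and $\nabla^2\Phi\succeq\frac34I$. Also $\Phi$ is even in its second block. So $(-b,0)$ is stationary and is the minimizer. If $\hat a$ is the first block of the controller's first action, the loss is at least $\frac38\E|\hat a+b|^2$.

\textit{What the rollouts reveal.} Fix the private randomness. Extend the controller arbitrarily, with the same budget, to $G$ that are not good. When a rollout ends at $(a,y)$, reveal $G_j\phi(y)$ and $G_j'\phi(y)$ for all $j$. These determine $c_T$ and $\nabla c_T$ at that point, and hence the whole answer.

Let $V$ be the span of the vectors $\phi(y)$ queried so far. By revealing more if necessary, assume that exactly $Q$ queries precede the first action and that each raises $\dim V$ by one. Given the answers, the compressions of the $G_j$ to $V^\perp$ are independent standard Gaussian matrices. This follows by induction. The next direction in $V^\perp$ is determined by the previous answers. Complete it to an orthonormal basis of $V^\perp$, in which the compressions are still standard Gaussian. The new answer reveals only their first rows and columns.

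It follows that, given the answers, $\hat a+b$ is Gaussian with covariance $\kappa^2\beta^2(n-Q)I_d$. If $X$ is Gaussian with covariance $I_d$ and any mean, then for $d\ge2$,
\begin{align*}
\mathbb P(|X|^2\le\tfrac d{100})\le e^{d/2}\,\E e^{-50|X|^2}\le(\tfrac e{101})^{d/2}<0.1 .
\end{align*}
So with probability at least $0.8$, $G$ is good and $|\hat a+b|^2\ge c_0^2\beta^2n/200$. Averaging over the private randomness and $G$, some good $G$ has loss at least $c\beta^2n$. Finally, \eqref{beta} and $n\ge(d/p)^p$ give
\begin{align*}
\beta^2n\ge\frac{\epsilon^{4p}}{4p^{2p}\,n}\ge\frac{\epsilon^{4p}}{8(p+1)p^{2p}\,Q},
\end{align*}
which completes the proof.
\end{proof}

\subsection{Performance Comparison}
The upper and lower bounds agree in both $\epsilon$ and $Q$.

\begin{proposition}\label{P4}
Let $0\le m<k$ and $\epsilon\le1/C$. If
\begin{align*}
2C_kD^m\le Q\le\min\Big\{\tfrac12\tbinom D{m+1},\ \epsilon^{-4(k-m)}\Big\},
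\end{align*}
then, with constants independent of $\epsilon$, $Q$ and $D$,
\begin{align*}
c\,\frac{\epsilon^{4m+4}}Q\le\mathcal L(\epsilon,Q)\le C\,\frac{\epsilon^{4m+4}}Q .
\end{align*}
\end{proposition}

\begin{proof}
The lower bound is Proposition \ref{P3}. For the upper bound, apply Proposition \ref{P2} with $N=\lfloor Q/(2C_k)\rfloor\ge Q/(4C_k)$. The budget is respected, and the restriction on $Q$ gives $\epsilon^{4k+4}\le\epsilon^{4m+4}/Q$.
\end{proof}

For fixed $Q$, the condition $Q\le\epsilon^{-4(k-m)}$ holds for all small $\epsilon$. Table \ref{tab} compares the guarantees. The first action of deterministic replanning is the nominal one. The proof of Proposition \ref{P3} with $m=0$ therefore shows that its fourth order bound cannot be improved.

\begin{table}[h]
\caption{Loss and online work per step}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Design & Online work & Loss\\\hline
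D2C \cite{d2c} & linear law & $O(\epsilon^2)$\\
Improved gain \cite{mohamed,search} & linear law & $O(\epsilon^4)$\\
Replanning \cite{mohamed,messerer} & one optimization & $O(\epsilon^4)$\\\hline
Here, $k=m=1$ & $4D+3$ rollouts & $O(\epsilon^8)$\\
Here, $k=m$ & $O(D^m)$ rollouts & $O(\epsilon^{4m+4})$\\
Minimax (Prop.~\ref{P4}) & $Q$ rollouts & $\Theta(\epsilon^{4m+4}/Q)$\\\hline
\end{tabular}
\end{table}

\section{CONCLUSIONS}
Decoupling the noise coordinates extends the second order principle of \cite{d2c}, and its fourth order successors, to every order. Loss $O(\epsilon^{4m+4})$ costs $\Theta(D^m)$ rollouts per step. Between consecutive thresholds, additional rollouts reduce the worst case loss only in inverse proportion to their number.

The results take the global nominal optimum as given and do not cover hard constraints or degenerate minimizers. The bound $\Lambda$ may grow with the horizon or the dimension in a particular family of systems. We have not located the thresholds beyond constant factors. We report no simulations, and the effect of rounding on the signed sums \eqref{delta} remains to be studied.

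\begin{thebibliography}{99}
\bibitem{d2c} R. Wang, K. Parunandi, D. Yu, D. Kalathil, and S. Chakravorty, ``Decoupled data based approach for learning to control nonlinear dynamical systems,'' arXiv:1904.08361, 2019.
\bibitem{fleming} W. H. Fleming, ``Stochastic control for small noise intensities,'' \emph{SIAM J. Control}, vol. 9, 1971.
\bibitem{tpfc} K. S. Parunandi and S. Chakravorty, ``T-PFC: A trajectory-optimized perturbation feedback control approach,'' arXiv:1902.01389, 2019.
\bibitem{mohamed} M. N. G. Mohamed, S. Chakravorty, R. Goyal, and R. Wang, ``On the feedback law in stochastic optimal nonlinear control,'' arXiv:2004.01041, 2020.
\bibitem{search} R. Wang, K. S. Parunandi, A. Sharma, R. Goyal, and S. Chakravorty, ``On the search for feedback in reinforcement learning,'' arXiv:2002.09478, 2020.
\bibitem{messerer} F. Messerer, K. Baumg\"artner, S. Lucia, and M. Diehl, ``Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty,'' \emph{IEEE Control Systems Letters}, 2024, arXiv:2403.04559.
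\bibitem{pfrommer} D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu, ``The power of learned locally linear models for nonlinear policy optimization,'' arXiv:2305.09619, 2023.
\bibitem{judd} K. L. Judd, \emph{Numerical Methods in Economics}. MIT Press, 1998.
\bibitem{krener} A. J. Krener, ``Series solution of discrete time stochastic optimal control problems,'' arXiv:1903.10324, 2019.
\bibitem{ajevskis} V. Ajevskis, ``Semi-global solutions to DSGE models: Perturbation around a deterministic path,'' \emph{Studies in Nonlinear Dynamics \& Econometrics}, 2017.
\bibitem{sep} S. Adjemian and M. Juillard, ``Stochastic extended path,'' working paper.
\bibitem{zhang} J. Zhang and P. Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' arXiv:2506.15392, 2025.
\bibitem{beck} C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' arXiv:2303.03390, 2023.
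\bibitem{syed} Y. Syed and G. Wang, ``Optimal randomized multilevel Monte Carlo for repeatedly nested expectations,'' in \emph{Proc. ICML}, 2023.
\bibitem{sen} B. \c{S}en, Y. Hu, and D. Kuhn, ``Multistage conditional compositional optimization,'' arXiv:2604.14075, 2026.
\bibitem{ddp} D. H. Jacobson and D. Q. Mayne, \emph{Differential Dynamic Programming}. Elsevier, 1970.
\bibitem{rabitz} H. Rabitz and \"O. F. Ali\c{s}, ``General foundations of high-dimensional model representations,'' \emph{J. Math. Chem.}, vol. 25, 1999.
\bibitem{xu} H. Xu and S. Rahman, ``A generalized dimension-reduction method for multidimensional integration in stochastic mechanics,'' \emph{Int. J. Numer. Methods Eng.}, vol. 61, 2004.
\bibitem{kuo} F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, and H. Wo\'zniakowski, ``On decompositions of multivariate functions,'' \emph{Math. Comp.}, vol. 79, 2010.
\bibitem{brown} D. B. Brown and J. E. Smith, ``Information relaxations, duality, and convex stochastic dynamic programs,'' \emph{Oper. Res.}, vol. 62, 2014.
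\bibitem{stroud} A. H. Stroud, \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall, 1971.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\end{thebibliography}

\section*{APPENDIX}

\subsection{Proof of Lemma \ref{L1}}
\begin{proof}
Along any trajectory, the total cost equals
\begin{align*}
\sum_{t<T}\big[H_t(x_t,u_t)-\lambda_{t+1}'x_{t+1}+\lambda_{t+1}'\xi_t\big]+c_T(x_T).
\end{align*}
Expand about the nominal trajectory. Open loop stationarity gives $\nabla_uH_t=0$, and the terms linear in the state deviations telescope to zero. So the linear part is $\sum_t\lambda_{t+1}'\xi_t$. The quadratic part is
\begin{align}\label{quad}
\tfrac12\sum_{t<T}\nabla^2H_t[(\delta x_t,\delta u_t)]^2+\tfrac12\delta x_T'P_T\delta x_T .
\end{align}
Here the deviations obey the linearized dynamics: $\delta x_1=0$, $\delta x_{t+1}=y_t+\xi_t$ and $y_t=A_t\delta x_t+B_t\delta u_t$. If $S_t$ is invertible and $\delta u_t=K_t\delta x_t+v_t$, then \eqref{ric} gives
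\begin{align}
&\nabla^2H_t[(\delta x_t,\delta u_t)]^2+y_t'P_{t+1}y_t\nonumber\\
&\qquad=\delta x_t'P_t\delta x_t+v_t'S_tv_t.\label{square}
\end{align}

Suppose $S_j\succ0$ for all $j>t$. Take $\xi=0$, $\delta u_{<t}=0$, $\delta u_t=a\ne0$, and $\delta u_j=K_j\delta x_j$ for $j>t$. By \eqref{square} at the later times, \eqref{quad} equals $\frac12a'S_ta$. This is positive by Assumption \ref{A}. Backward induction gives $S_t\succ0$ for all $t$.

Summing \eqref{square} now turns \eqref{quad} into
\begin{align*}
\sum_{t<T}\big[\tfrac12v_t'S_tv_t+\xi_t'P_{t+1}y_t+\tfrac12\xi_t'P_{t+1}\xi_t\big].
\end{align*}
The vector $y_j$ is linear in $(v,\xi)$ and involves $v_t$ only if $t\le j$. Differentiating in $v_t$ gives the stated form of $L_t$.

For large $\Lambda$, \eqref{H1} follows from nonnegativity and polynomial growth, and \eqref{H2} follows from compactness. It remains to prove \eqref{H3}. It is immediate when $F>\bar J+1$. It is also immediate when $|\xi|>1$, provided $\Lambda\ge\bar J+1$. On the remaining set, the controls are bounded because $c_t\ge\alpha|u|^2$. The states are then bounded, so $|v|\le R_0$ for some $R_0$. At $\xi=0$, the map $v\mapsto u$ is a bijection. Uniqueness, $S_t\succ0$ and compactness give $F(v,0)\ge\bar J+\mu_0|v|^2$ on $|v|\le R_0$, for some $\mu_0>0$. Since $F$ is Lipschitz on $\{|v|\le R_0,|\xi|\le1\}$, \eqref{H3} follows for large $\Lambda$.
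\end{proof}

\subsection{Proof of Lemma \ref{L2}}
\begin{proof}
If $|y|\le Cs$, then $\min(1,|(y,\xi)|)\le Cs$. So for $|y|,|\tilde y|\le Cs$, \eqref{g2} gives
\begin{align}
|g(y,\xi)|&\le Cs^2,\nonumber\\
|g(y,\xi)-g(\tilde y,\xi)|&\le Cs|y-\tilde y|.\label{contr}
\end{align}
Each induction below has at most $2k+1$ steps, so the constants remain polynomial in $T\Lambda$.

(a) Start \eqref{iter} at time $1$. By \eqref{contr} and \eqref{mom}, induction gives $|v_j^l|\le Cs_j^2$. In particular $|v_j^1-v_j^0|\le Cs_j^2$. A second induction gives
\begin{align*}
|v_j^{l+1}-v_j^l|\le C\,\E_j\big[s|v^l-v^{l-1}|\big]\le Cs_j^{l+2}.
\end{align*}
The case $l=2k$ is the assertion.

(b) Now start from the given past. We show that
\begin{align*}
|v_j^l-v_j^\star|\le C(s_j^{l+2}+s_j\delta)\qquad(j\ge t,\ l\le2k).
\end{align*}
For $l=0$ this follows from (a). Suppose it holds for some $l<2k$. Including the frozen blocks, $|v^l-v^\star|\le C(s^{l+2}+\delta)\le Cs$. By \eqref{contr} and (a),
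\begin{align*}
|v_j^{l+1}-v_j^\star|\le C\,\E_j[s^{l+3}+s\delta]+Cs_j^{2k+2}.
\end{align*}
Since $s_j\le1$ and $l+3\le2k+2$, \eqref{mom} completes the induction. Take $j=t$ and $l=2k$.
\end{proof}

\subsection{Proof of Lemma \ref{L3}}
\begin{proof}
Write $v^l(\xi)$ for the Gaussian iterates and $\tilde v^l(\xi;\tau)$ for the iterates that define $U(\tau)$. Both are defined for all $\xi_{\ge t}$, and both use the same frozen past.

\textit{Smoothness and symmetry.} For $j\ge t$, $\tilde v_j^{l+1}$ is the average over $\omega$ of $g_j(\tilde v^l(\xi^\omega;\tau),\xi^\omega)$. Here $\xi^\omega$ agrees with $\xi$ before time $j$, and with $\sum_i\tau_i\omega_ie_i$ from time $j$ on. Since the $e_i$ are orthonormal, the linear map $(\xi,\tau)\mapsto\xi^\omega$ has norm at most $\max(1,\max_i|\omega_i|)$. This is bounded in terms of $k$ alone.

By \eqref{g1}, the chain rule and induction on $l\le2k$, all derivatives of $\tilde v_j^l$ in $(\xi_{\ge t},\tau)$ of orders $0$ through $2k+2$ have norm at most $C$. Differentiating under the integral gives the same bounds for $v_j^l$ in $\xi_{\ge t}$. Since the $\omega_i$ are independent and symmetric, the same induction shows that $\tilde v^l$ is even in each $\tau_i$ separately. These properties pass to $U$.

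\textit{Replacing the Gaussian law.} The vectors $\sum_i\sigma_i\zeta_ie_i$ and $\sum_i\sigma_i\omega_ie_i$ have equal moments through total degree $2k+1$. For both, the norm has $(2k+2)$-th moment at most $C\epsilon^{2k+2}$. Expand $g_j(v^l(\xi),\xi)$ in $\xi_{\ge j}$ about zero, to degree $2k+1$. Its averages under the two laws then differ by at most $C\epsilon^{2k+2}$. Since $g$ is Lipschitz, the quantities $\theta_l=\sup_\xi|v^l(\xi)-\tilde v^l(\xi;\sigma)|$ satisfy $\theta_0=0$ and $\theta_{l+1}\le C\theta_l+C\epsilon^{2k+2}$. Hence
\begin{align}\label{gh}
|v_t^{2k}-U(\sigma)|\le C\epsilon^{2k+2}.
\end{align}

\textit{Mixed differences.} Let $Z_i$ act on functions of $\tau$ by setting $\tau_i=0$. These operators commute. An even $C^2$ function $\psi$ of one variable satisfies
\begin{align*}
\psi(a)-\psi(0)=a^2\int_0^1(1-\theta)\psi''(\theta a)\,d\theta .
\end{align*}
Apply this successively to the coordinates in $\cA$. Differentiation in one coordinate preserves evenness in the others. So for $|\cA|\le k+1$ and every $\tau$,
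\begin{align}\label{mixed}
\Big|\prod_{i\in\cA}(I-Z_i)U(\tau)\Big|\le C\prod_{i\in\cA}\tau_i^2 .
\end{align}
By \eqref{delta},
\begin{align*}
\Delta_\cA=\prod_{i\in\cA}(I-Z_i)\prod_{i\notin\cA}Z_i\,U(\sigma),
\end{align*}
so \eqref{small} follows from \eqref{mixed}.

\textit{The remainder.} Expanding $\prod_i((I-Z_i)+Z_i)=I$ gives $U(\sigma)=\sum_\cA\Delta_\cA$. Group the sets with $|\cA|>k$ according to the set $\cA_0$ of their $k+1$ smallest elements. Within one group, the indices above $\max\cA_0$ are unrestricted, so their factors sum to the identity. The group therefore sums to
\begin{align*}
\prod_{i\in\cA_0}(I-Z_i)\prod_{i<\max\cA_0,\ i\notin\cA_0}Z_i\,U(\sigma).
\end{align*}
By \eqref{mixed}, its norm is at most $C\prod_{i\in\cA_0}\sigma_i^2$. Summing over $\cA_0$ gives
\begin{align*}
\Big|U(\sigma)-\sum_{|\cA|\le k}\Delta_\cA\Big|\le C|\sigma|^{2k+2}\le C\epsilon^{2k+2}.
\end{align*}
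Together with \eqref{gh}, this proves \eqref{trunc}.
\end{proof}

\end{document}
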